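# Stretched exponential growth of parallel pivoting and its block version under random row layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel pivoting eliminates a column by combining rows in pairs along a binary tree. Its worst case bound on the growth factor is that of partial pivoting, yet experiments have indicated since 1990 that it fails on random matrices. We prove that it does fail when the rows are placed on the tree at random, independently at each step. With probability at least $1-1/n$, the growth factor of a large $n\times n$ Gaussian matrix is at least $\exp(c\sqrt n/\log^2 n)$. The same holds for every matrix of norm at most one, including the identity, after a Gaussian perturbation of size $\exp(-c\sqrt n/\log^2 n)$. Growth remains stretched exponential on Gaussian matrices for every tree of pairwise eliminations of depth at most $n^{1/3-\delta}$, with $\delta>0$ fixed.

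We also treat the block parallel LU_PRRP factorization of Khabou, Demmel, Grigori and Gu, again with random layouts. Suppose that the panel width is $b$, that each leaf has between $b+2$ and $M$ rows, and that the depth is at most $D$, where $M,D\le n^{1/40}$. Then the growth factor of a Gaussian matrix, or of a slight perturbation of any matrix, is at least $\exp(c\,n^{1/4}/(M^6D^2))$ with high probability. This holds for every local choice of pivot rows with multipliers at most $n$.

**Keywords:** LU factorization, numerical stability, growth factor, parallel pivoting, communication avoiding

## 1 Introduction

Gaussian elimination is the standard method for solving a dense linear system. Its backward stability is governed by the growth factor, which compares the largest entry met during the elimination with the largest entry of the input [18]. With partial pivoting (GEPP) the growth factor can reach $2^{n-1}$, but it is almost always small.

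On a parallel machine, GEPP must search a whole column before it can update any row. Parallel pivoting avoids this. The rows are paired, the larger entry of each pair eliminates the smaller, and the survivors are paired again. All multipliers are at most one and each row is updated once per column, so the bound $2^{n-1}$ still holds. Khabou, Demmel, Grigori and Gu [7, Section 5] introduced a block version, block parallel LU_PRRP. Each node of its tree selects $b$ rows by strong rank revealing QR [4], so that the multipliers are at most $\tau$. It is designed to minimize communication, and its bound $(1+\tau b)^{n/b}$ is better than their bound for tournament pivoting.

These bounds do not describe what is observed. Trefethen and Schreiber [15] found parallel pivoting unstable on random matrices. They suggested that GEPP is protected by the fact that each of its updates has rank one. Later experiments found the block versions unstable as well [3, 7]. The sequential variant, pairwise pivoting, has a worst case analysis in [12] and behaves better in experiments [1, 15].

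The theory for random inputs has concentrated on GEPP. Huang and Tikhomirov [6] proved polynomial growth on Gaussian matrices, and Urschel [16] obtained the order $n^{1/2+o(1)}$. After a Gaussian perturbation of size $\sigma$ of any matrix of norm at most one, the growth is at most $n^{O(1)}\sigma^{-O(\log\log n)}$ with high probability [16], which improves on [10]. Recent lower bounds concern rare events [13] or constructed matrices [11]. For a mechanism behind the stability of GEPP, the recent account [14] still refers to the rank one discussion in [15]. We know of no published proof, for any placement of the rows, that parallel pivoting has superpolynomial growth on a typical random matrix.

In the first part of this paper we give such a proof for a random placement, which we call a random layout. The growth factor is at least $\exp(c\sqrt n/\log^2n)$ with high probability. Consequently almost every fixed sequence of layouts fails on almost every Gaussian matrix. The same bound holds after a perturbation of size $\exp(-c\sqrt n/\log^2n)$ of any matrix of norm at most one. Thus inverse polynomial noise, which makes the growth of GEPP quasi-polynomial around every matrix, makes the growth of this method stretched exponential around every matrix. We also treat other trees and larger leaves. In the second part we prove a similar result for block parallel LU_PRRP with narrow panels and short leaves, and we show that no other local choice of pivot rows with bounded multipliers repairs it.

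The difficulty is that the multipliers depend on all earlier steps. Results on products of independent random matrices [2] and on random triangular matrices [17] do not apply, and in GEPP the dependence does prevent growth. We use instead the average logarithmic volume of a random set of rows of the accumulated transformation. An elimination between two comparable rows increases this quantity. It can decrease only if the two rows remain correlated after the random set is projected out, and a given pivot row can be correlated in this way with few other rows. The quantity is a Gaussian case of Han's averaged entropies [5]. The bound on correlations is a form of the pinning argument of Montanari [8] and of Raghavendra and Tan [9].

All results are asymptotic and concern exact arithmetic. They do not cover the particular deterministic layouts used in the experiments cited above.

Section 2 treats parallel pivoting and develops the tools. Section 3 treats block parallel LU_PRRP. Section 4 lists the factorizations that remain outside the analysis, and Section 5 concludes. Two estimates are proved in the appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, $n$ exceeds an absolute constant, and $\|\cdot\|$ is the spectral norm.

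## 2 Parallel pivoting

### 2.1 The algebra

We describe the elimination for panels of $b$ columns, and take $b=1$ in Sections 2.2 and 2.4. Rows keep their indices throughout. At step $k$ there are $m=n-(k-1)b$ active rows, and $a_i\in\mathbb R^b$ denotes the part of row $i$ in the current panel.

The step uses a rooted binary tree whose leaves contain $m$ positions in total, at least $b$ in each leaf. A *layout* assigns the active rows to these positions. A leaf receives the rows assigned to it, and an internal node receives the $b$ winners of each child. Each node selects a set $B$ of $b$ *winners*. Every other row $i$ that it received *loses* there and is updated:
$$
\text{row } i\ \leftarrow\ \text{row } i-\sum_{p\in B}T_{ip}\,(\text{row } p),\qquad\text{where } a_i=\sum_{p\in B}T_{ip}\,a_p .
$$
Winners are passed up unchanged, and the winners at the root cease to be active. For $b=1$ the winner is the row with the largest $|a_i|$, with ties broken by index. Parallel pivoting is the case of a balanced tree with leaves of two rows, and one leaf of a single row if $m$ is odd.

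The step multiplies the matrix by $I-T$, which is unit triangular after a reordering of the indices. The matrix after $k$ steps is therefore
$$
A^{(k)}=Y^{(k)}A,\qquad \det Y^{(k)}=1,
$$
and the growth factor is $g_W=\max_k\|A^{(k)}\|_{\max}/\|A\|_{\max}$.

The trees are fixed in advance and may depend on $k$. By *random layouts* we mean that the layouts of the steps are uniform, independent of each other, and independent of $A$. The input is
$$
A=\bar A+\sigma G,\qquad \|\bar A\|\le1,\qquad 0<\sigma\le1, \tag{1}
$$
where $\bar A$ is fixed and $G$ has independent standard normal entries. A Gaussian matrix is the case $\bar A=0$, $\sigma=1$.

### 2.2 Numerical stability

**Theorem 1.** *There are constants $c_1,C_1>0$ with the following property. Let $b=1$ and $P\ge C_1\log^6n$. Suppose that at each of the first $n/2$ steps the sizes of the leaves differ by at most one, and at least $P$ leaves have two or more rows. The trees are otherwise arbitrary. Put $\Gamma=c_1\sqrt P/\log^2n$, and let $A$ be as in (1) with $\sigma\ge e^{-\Gamma/2}$. With random layouts, with probability at least $1-1/n$,*
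$$
g_W\ \ge\ \frac{\sigma}{3n^6}\exp\Big(\frac{\Gamma P}{100\,n}\Big)
\qquad\text{and}\qquad
\max_k\operatorname{cond}_2(A^{(k)})\ \ge\ e^{\Gamma/4}.
$$

For parallel pivoting we can take $P=n/4$, which gives the main result.

**Corollary 2.** *There is a constant $c>0$ such that, for every $\bar A$ in (1) and every $\sigma\in[\exp(-c\sqrt n/\log^2n),1]$, parallel pivoting with random layouts has*
$$
g_W\ge\exp(c\sqrt n/\log^2n)
$$
*with probability at least $1-1/n$.*

By Markov's inequality, for given $\bar A$ and $\sigma$, all but a fraction $n^{-1/2}$ of the fixed sequences of layouts give this growth with probability at least $1-n^{-1/2}$ over $G$.

Changing the tree does not help unless much of the parallelism is given up. Consider any tree of $m-1$ pairwise eliminations that runs in at most $D$ stages. Regard each elimination between two rows that have not yet been compared as a leaf of size two. Every elimination is such a leaf or lies above one, so there are at least $(m-1)/D$ of them. Hence Theorem 1 applies with $P=n/(2D)$, provided $P\ge C_1\log^6n$. On a Gaussian matrix with random layouts it gives
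$$
g_W\ge n^{-7}\exp\Big(\frac{c\sqrt n}{D^{3/2}\log^2n}\Big). \tag{2}
$$
This is stretched exponential for $D\le n^{1/3-\delta}$. The bound on the condition number is stretched exponential for $D\le n^{1-\delta}$.

### 2.3 A potential for the accumulated transformation

This subsection applies to every $b$. Fix $\Gamma\ge50\,b\log n$ and put $\varepsilon=e^{-2\Gamma}$. Let $Y$ be an $n\times n$ matrix with rows $y_i$, and let $Y_J$ consist of the rows indexed by $J\subseteq[n]$. A *$\rho$-subset* of a set contains each element independently with probability $\rho$. Define
$$
H(J)=\log\det(\varepsilon^2I+Y_JY_J^T),\qquad F(Y)=\int_0^1\mathbb E\,H(J)\,d\rho ,
$$
where $J$ is a $\rho$-subset of $[n]$.

Put $R_J=(I+\varepsilon^{-2}Y_J^TY_J)^{-1}$. We write $|\cdot|_J$ and $\operatorname{dist}_J$ for the norm and distance given by $\langle x,y\rangle_J=xR_Jy^T$. For $i\notin J$, regularized least squares, the Schur complement formula and the Sherman–Morrison formula give
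$$
|x|_J^2=\min_w\big(|x-wY_J|^2+\varepsilon^2|w|^2\big), \tag{3}
$$
$$
H(J\cup i)-H(J)=\log(\varepsilon^2+|y_i|_J^2),\qquad
R_{J\cup i}=R_J-\frac{R_Jy_i^Ty_iR_J}{\varepsilon^2+|y_i|_J^2}. \tag{4}
$$
In particular $|x|_J$ decreases as $J$ grows. We measure the correlation of row $i$ with a subspace $V$ by
$$
\lambda_J(i,V)=\log\frac{\varepsilon^2+|y_i|_J^2}{\varepsilon^2+\operatorname{dist}_J(y_i,V)^2}\ \ge 0 .
$$

**Lemma 3.** *Replacing $y_i$ by $y_i-h$ changes $F$ by at least*
$$
\int_0^1\rho\;\mathbb E\Big[\tfrac14\min(z^2,1)-2\lambda_J(i,\operatorname{span}h)\Big]d\rho,
\qquad z^2=\frac{|h|_J^2}{\varepsilon^2+|y_i|_J^2},
$$
*where $J$ is a $\rho$-subset of $[n]\setminus i$.*

*Proof.* We may assume $h\ne0$. Only the terms $H(J\cup i)$ change. Put
$$
r=\frac{\langle y_i,h\rangle_J}{|h|_J\,(\varepsilon^2+|y_i|_J^2)^{1/2}},\qquad \lambda=\lambda_J(i,\operatorname{span}h)=-\log(1-r^2)\ge r^2 .
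$$
By (4), the change in $H(J\cup i)$ is
$$
\log\big(1-r^2+(z-r)^2\big)\ \ge\ -\lambda+\log\big(1+(z-r)^2\big).
$$
Now use $\log(1+x)\ge\frac12\min(x,1)$ and $\min(z^2,1)\le2\min((z-r)^2,1)+2r^2$. ∎

We call the contributions of the two terms in Lemma 3 the *gain* and the *loss* of the update. The next lemma shows that few rows can have a large loss against a given subspace.

**Lemma 4.** *Let $S\subseteq[n]$ and let $V$ be a subspace. With $J$ a $\rho$-subset of $S\setminus i$,*
$$
\sum_{i\in S}\int_0^1\mathbb E\,\lambda_J(i,V)\,d\rho\ \le\ \dim V\cdot\log(1+\|Y\|^2/\varepsilon^2).
$$

*Proof.* Let the rows of $O$ be an orthonormal basis of $V$, and put $\varphi(J)=\log\det(OR_JO^T)$. By (4) and the formula for the determinant of a rank one update, $\varphi(J)-\varphi(J\cup i)=\lambda_J(i,V)$. Hence, for a $\rho$-subset of $S$, the derivative of $\mathbb E\varphi$ with respect to $\rho$ is $-\sum_{i\in S}\mathbb E\lambda_J(i,V)$. The left side of the lemma therefore equals $\varphi(\emptyset)-\varphi(S)$. Finally, $R_\emptyset=I$ and $R_S\succeq(1+\|Y\|^2/\varepsilon^2)^{-1}I$. ∎

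We will carry out a step one row at a time, in an order chosen for the analysis. Let $Y=Y^{(k-1)}$. The vector subtracted from a row is always a combination of rows of $Y$, whether or not those rows have since been updated. The *intermediate matrices* are thus $(I-T')Y$, where $T'$ is $T$ with some rows set to zero. In both applications we check that
$$
\|I-T'\|\le e^{\Gamma/4},\qquad\|(I-T')^{-1}\|\le e^{\Gamma/4}. \tag{5}
$$

Fix a number $0<\nu\le n$, and write $s_{\min}$ for the smallest singular value. Step $k$ is *regular* if

- (R1) $\|Y\|\le e^\Gamma$, and at most $\nu$ singular values of $Y$ are below $e^{-\Gamma}$;
- (R2) $\|A\|\le3n$, and $s_{\min}(a_B)\ge e^{-\Gamma}s_{\min}(Y_B)$ for every set $B$ of $b$ active rows.

Here $a_B$ has the rows $a_i$, $i\in B$. Regularity is determined by $A$ and the earlier layouts.

**Lemma 5.** *Assume (5). Every intermediate matrix $Y'$ of a regular step has the following properties.*

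1. *$\log(1+\|Y'\|^2/\varepsilon^2)\le7\Gamma$. Hence $-4\Gamma\le H(J\cup i)-H(J)\le3\Gamma$, $\lambda_J(i,V)\le7\Gamma$, and $|F(Y')|\le2n\Gamma$.*
2. *There is a set of at most $2b(\nu+1)$ exceptional rows such that every other row satisfies $|y'_i|_J\ge\varepsilon$ for all $J\not\ni i$, and every set $B$ of $b$ other rows satisfies $s_{\min}(Y'_B)\ge\varepsilon$.*

*Proof.* The first part follows from $\|Y'\|\le e^{5\Gamma/4}$ and (4).

For the second, put $E=\varepsilon^2(\varepsilon^2I+Y'Y'^T)^{-1}$. All but $\nu$ singular values of $Y'$ are at least $e^{-5\Gamma/4}$, so $\operatorname{tr}E\le\nu+ne^{-3\Gamma/2}\le\nu+1$. Call $i$ exceptional if $E_{ii}>1/(2b)$. For any other row,
$$
\varepsilon^2+|y'_i|_J^2\ge\varepsilon^2+|y'_i|^2_{[n]\setminus i}=\varepsilon^2/E_{ii}\ge2\varepsilon^2 .
$$
A unit vector $w$ supported on $b$ such rows has $wEw^T\le\frac12$. Then $wE^{-1}w^T\ge2$ by the Cauchy–Schwarz inequality, that is, $|wY'|\ge\varepsilon$. ∎

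**Lemma 6.** *Assume (5) and $\sigma\ge e^{-\Gamma/2}$. Suppose that, given $A$ and the earlier layouts, every regular step $k\le n/(2b)$ increases $F$ by at least $\Delta>0$ in expectation, where $\lceil8n\Gamma/\Delta\rceil\le n/(10\,b\log n)$. Then with probability at least $1-1/n$,*
$$
g_W\ge\frac{\sigma}{3n^6}\,e^{\Gamma\nu/n},\qquad\max_k\operatorname{cond}_2(A^{(k)})\ge e^{\Gamma/4}.
$$

*Proof.* Over a run of consecutive regular steps, $F$ increases by at most $4n\Gamma$. The expected length of the run that starts at a given step is therefore at most $4n\Gamma/\Delta$, whatever the past. So $\lceil8n\Gamma/\Delta\rceil$ given consecutive steps are all regular with conditional probability at most $\frac12$. The first $n/(2b)$ steps contain at least $4\log n$ disjoint intervals of this length. Except with probability $n^{-2}$, one of these steps is not regular.

Let $X$ be a fixed $d\times d$ matrix plus $\sigma$ times a Gaussian matrix. If $s_{\min}(X)\le x$, then some column is within $x\sqrt d$ of the span of the others. Hence
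$$
\mathbb P(s_{\min}(X)\le x)\le d^{3/2}x/\sigma. \tag{6}
$$
The matrix $Y^{(k-1)}$ is independent of the $k$th panel of $A$. Multiply this panel on the left by an orthonormal basis of the row space of $Y_B$, and apply (6). A union bound shows that the second condition of (R2) fails at some step with probability at most $n^{b+1}b^{3/2}e^{-\Gamma/2}\le n^{-2}$. Also $\|A\|\le3n$ and $s_{\min}(A)\ge\sigma n^{-4}$ except with probability $2n^{-2}$.

Thus, with probability at least $1-1/n$, we have $\operatorname{cond}_2(A)\le3n^5/\sigma$ and some $Y^{(k)}$ violates (R1). Since $\det Y^{(k)}=1$, either kind of violation gives $\operatorname{cond}_2(Y^{(k)})\ge e^\Gamma$ and $\|Y^{(k)}\|\ge e^{\Gamma\nu/n}$. The conclusions follow from
$$
g_W\ge\frac{\|Y^{(k)}\|}{n\operatorname{cond}_2(A)},\qquad
\operatorname{cond}_2(A^{(k)})\ge\frac{\operatorname{cond}_2(Y^{(k)})}{\operatorname{cond}_2(A)} .\qquad∎
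$$

### 2.4 Proof of Theorem 1

Take $\nu=P/100$. Once $c_1$ is chosen, a large $C_1$ ensures $\Gamma\ge50\log n$. Each row of $T'$ has at most one nonzero entry, of modulus at most one. The entries of $I-T'$ and of its inverse are therefore at most one in modulus, and (5) holds.

Fix a regular step and condition on $A$ and the earlier layouts. Rank the active rows by decreasing $|a_i|$. We first treat the leaves of size at least two, one after another. Within a leaf we update the runner-up first, and then the other losers in the order of their positions. Afterwards we treat the internal nodes from the root down, in nonincreasing order of the number of leaves below them.

**The loss.** Consider one update, and condition on information that determines the current matrix and the winner $p$. Let $\pi$ be the largest conditional probability that a particular row is the loser. By Lemmas 4 and 5 with $V=\operatorname{span}y_p$, the conditional expected loss is at most $14\Gamma\pi$.

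Consider a leaf of size $\ell$. Its content is a uniform subset of the *pool* of $q$ active rows that are not in earlier leaves. If $N$ rows of the pool rank below the winner, then $\pi\le(\ell-1)/N$ for the runner-up. This ratio is the conditional probability that the lowest row of the pool is in the leaf, so its mean is $\ell/q$.

Suppose that $\ell>2$ and that $N'$ rows rank below the runner-up. The values of $\pi$ for the remaining losers add up to
$$
\sum_{j=0}^{\ell-3}\frac1{N'-j}\le\frac{\ell-2}{N'}\,(1+\log n),
$$
and the mean of $(\ell-2)/N'$ is again $\ell/q$. The ratios $\ell/q$ add up to at most $1+\log n$ over all leaves. So the leaves contribute at most $C\log^2n$ to $\sum\mathbb E\pi$.

Appendix A shows that the internal nodes contribute at most $C\log^4n$. The expected loss of the step is at most $C\Gamma\log^4n$.

**The gain.** We count only the runner-up in each of the first $\lfloor P/3\rfloor$ leaves. The hypothesis on the sizes gives $\ell\le3m/(2P)$. For these leaves, therefore, $q\ge m/2$ and $K:=\lfloor q/(2\ell)\rfloor\ge P/7$. Any given pair among the $K$ highest rows of the pool consists of the winner and the runner-up with probability at least
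$$
\frac{\ell(\ell-1)}{q(q-1)}\Big(1-\frac{(\ell-2)(K-2)}{q-2}\Big)\ \ge\ \frac1{36K^2}. \tag{7}
$$

By Lemma 5, at least $K/2$ of these $K$ rows are not exceptional in the current matrix. Let $J$ be a $\rho$-subset of $[n]$ with $\rho\le\frac12$, and let $K_J$ of these nonexceptional rows lie outside $J$. Then $\mathbb EK_J\ge K/4$. For each of the $K_J$ rows put $\kappa_j=|y_j|_J/|a_j|$. By (R1), (R2) and Lemma 5,
$$
e^{-4\Gamma}\le\kappa_j\le e^{\Gamma}.
$$
Divide this range into at most $6\Gamma$ intervals whose endpoints have ratio at most $e$. By convexity, and because $K\ge200\Gamma$, the expected number of pairs that share an interval is at least
$$
\mathbb E\Big[\frac{K_J^2}{12\Gamma}-\frac{K_J}2\Big]\ge\frac{K^2}{192\Gamma}-\frac K2\ge\frac{K^2}{400\Gamma}. \tag{8}
$$
If such a pair consists of the winner $p$ and the runner-up $i$, then $h=(a_i/a_p)y_p$ and
$$
z^2\ge\frac{a_i^2\,|y_p|_J^2}{2a_p^2\,|y_i|_J^2}=\frac{\kappa_p^2}{2\kappa_i^2}\ge\frac1{2e^2}.
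$$
For a nonnegative function $f$, its mean over a $\rho$-subset of $[n]\setminus i$ is at least $\mathbb E[\mathbf 1_{i\notin J}f(J)]$. So (7) and (8) give an expected gain of at least $c/\Gamma$ for each of these leaves.

**Conclusion.** The expected increase of $F$ is at least $cP/\Gamma-C\Gamma\log^4n$, with constants independent of $c_1$. For small $c_1$ this is at least $\Delta=cP/(2\Gamma)$. Then $8n\Gamma/\Delta\le Cn/\log^4n$, and Lemma 6 applies. ∎

## 3 Block parallel LU_PRRP

### 3.1 Matrix algebra

Block parallel LU_PRRP [7] is the elimination of Section 2.1 in which each node selects its winners by a strong rank revealing QR factorization of its transposed panel. We allow any *local rule with threshold $\tau$*. This means that the winners $B$ are a function of the panel entries received by the node, that $a_B$ is nonsingular, and that $|T_{ip}|\le\tau$. For the input (1), any $b$ active rows have a nonsingular panel almost surely. The factorization of the diagonal blocks does not affect the active rows, so we omit it.

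The argument of Section 2.4 needs two changes. First, a loser and a winner at an internal node may come from the same leaf, so the loser may be predictable. We handle this by treating whole subtrees at once. Second, rows can no longer be ranked by one number. The following lemma, proved in Appendix B, replaces the count (8).

**Lemma 7.** *Let $\hat a_1,\dots,\hat a_N\in\mathbb R^b$ be such that any $b$ of them form a matrix with singular values in $[e^{-\Lambda},e^{\Lambda}]$, where $\Lambda\ge1$. Let $\ell\ge b+2$ and $N\ge41\ell^4\Lambda$. Choose a uniform set $S$ of $\ell$ indices, select $B\subset S$ with $|B|=b$ in any way, and put $Z=\hat a_{S\setminus B}\,\hat a_B^{-1}$. Then*
$$
\mathbb E\min(\|Z\|_{\max}^2,1)\ge\frac1{160\,\ell^3\Lambda}.
$$

### 3.2 Numerical stability

The depth of a tree is the largest number of nodes on a path from the root to a leaf.

**Theorem 8.** *There is a constant $c_2>0$ with the following property. Suppose that at each of the first $n/(2b)$ steps every leaf has between $b+2$ and $M$ rows and the tree has depth at most $D$, where $M,D\le n^{1/40}$. Put*
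$$
\gamma=c_2\,\frac{n^{1/4}}{M^6D^2},
$$
*and let $A$ be as in (1) with $\sigma\ge e^{-\gamma}$. For every local rule with threshold $\tau\le n$, the elimination with random layouts has $g_W\ge e^{\gamma}$ with probability at least $1-1/n$.*

For example, take a fixed $b\ge2$, leaves of $2b$ to $4b$ rows, and balanced trees. The growth factor of a Gaussian matrix is then at least $\exp(c_b\,n^{1/4}/\log^2n)$, where $c_b>0$ depends only on $b$.

*Proof.* Take $\Gamma=3000M^2\gamma$ and $\nu=n/(1000M^2)$. Then $\Gamma\ge c_2n^{1/10}$, which exceeds $50MD\log n$ for large $n$. Since $T'^{\,D+1}=0$ and $\|T'\|_\infty\le\tau b$, both matrices in (5) have norm at most $\sqrt n\,(1+\tau b)^D$. So (5) holds.

Fix a regular step and condition on $A$ and the earlier layouts. A *group* is a maximal subtree with at most $\sqrt n$ positions. We treat the groups one after another. Within a group we treat ancestors before descendants. The nodes above the groups come last.

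**The nodes above the groups.** There are at most $\sqrt n$ of them at each depth, and each updates $b$ rows. By Lemma 5, one update changes $F$ by at most $4\Gamma$. Together they decrease $F$ by at most $4\Gamma MD\sqrt n$.

**The loss in a group.** The set $Q$ of its rows is a uniform subset of the pool of $q$ active rows that are not in earlier groups. The rows outside $Q$ stay fixed while the group is treated. For $j\in Q$ and $J\subseteq[n]$, put
$$
J_0=J\setminus Q,\qquad V_j=\operatorname{span}\{y_i:i\in Q\setminus j\},\qquad\lambda_j=\lambda_{J_0}(j,V_j),
$$
all computed before the group is treated.

Consider the update of row $i$. Because of the order of the nodes, $y_i$ has not yet been subtracted from any row. So $h$ and all other current rows of $Q$ lie in $V_i$. By (3), $\operatorname{dist}_J(y_i,\operatorname{span}h)\ge\operatorname{dist}_{J_0}(y_i,V_i)$ and $|y_i|_J\le|y_i|_{J_0}$. Therefore
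$$
\lambda_J(i,\operatorname{span}h)\le\lambda_i .
$$

Given the rows at all other positions of the group, the row $j$ at a fixed position is uniform among $q-|Q|+1$ rows. Apply Lemma 4 with $S$ the complement of those other rows. For $q\ge2\sqrt n$ it gives $\int_0^1\mathbb E\lambda_j\,d\rho\le14\Gamma\sqrt n/q$. The groups with $q<2\sqrt n$ contain at most $2\sqrt n$ rows, and for these we use $\lambda_j\le7\Gamma$. Summing over all groups,
$$
\int_0^1\mathbb E\sum_j\lambda_j\,d\rho\le C\Gamma\sqrt n\log n. \tag{9}
$$

**The gain at a leaf.** The groups with $q\ge n/4$ contain at least $n/(4M)$ leaves. Fix one of these leaves. Condition on the earlier groups and on the placement of the set $Q'$ of rows that are in its group but outside the leaf. At least $n/5$ rows remain available for the leaf.

Let $J$ be a $\rho$-subset of $[n]$ with $\rho\le1/(100MD)$. Let $\mathcal P$ consist of the available rows that are neither in $J$ nor exceptional at the start of the group. There are at most $n/(400M)$ exceptional rows. We expose $J\setminus Q'$, the leaf, and $J\cap Q'$ in this order. Each of the following events has conditional probability at least $\frac12$, given the outcome of the earlier exposures when the earlier events hold:

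1. $|J\setminus Q'|\le n/(50M)$, which implies $|\mathcal P|\ge n/6$;
2. the leaf is contained in $\mathcal P$, which implies $J_0=J\setminus Q'$;
3. $J\cap Q'$ avoids the at most $bD$ rows that lose at ancestors of the leaf within the group.

Let $\mathcal E$ be their intersection. For $j\in\mathcal P$ put
$$
\omega_j^2=\varepsilon^2+|y_j|^2_{J\setminus Q'},\qquad\hat a_j=a_j/\omega_j .
$$
We have $\varepsilon\le\omega_j\le2e^\Gamma$. By (R1), (R2) and Lemma 5, the vectors $\hat a_j$ satisfy the hypothesis of Lemma 7 with $\Lambda=5\Gamma$. Given the second event, the leaf is a uniform subset of $\mathcal P$. The matrix of that lemma has entries $Z_{ip}=T_{ip}\,\omega_p/\omega_i$. With $\zeta=\min(\|Z\|_{\max}^2,1)$ we obtain
$$
\mathbb E[\mathbf 1_{\mathcal E}\,\zeta]\ge\frac c{M^3\Gamma}. \tag{10}
$$

On $\mathcal E$, let $Z_{ip}$ be an entry of largest modulus and consider the update of row $i$. Every current row indexed by $J\cap Q$ is a combination of the vectors $y_j$, $j\in Q'$. By (3),
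$$
|h|_J^2\ge T_{ip}^2\operatorname{dist}_{J_0}(y_p,V_p)^2=T_{ip}^2\,(e^{-\lambda_p}\omega_p^2-\varepsilon^2).
$$
Since $\omega_p^2\ge2\varepsilon^2$, this gives $z^2\ge Z_{ip}^2/4$ when $\lambda_p\le\frac14$. In all cases, therefore,
$$
\min(z^2,1)\ge\zeta/4-\sum_{j\text{ in the leaf}}\lambda_j .
$$
Integrate against $\rho\,d\rho$ over $\rho\le1/(100MD)$ and use (10). The expected gain at the leaf is at least $c/(M^5D^2\Gamma)$, less its share of (9).

**Conclusion.** Since $2^DM\ge n/2$, we have $\log n\le CMD$. The expected increase of $F$ is thus at least
$$
\frac{c\,n}{M^6D^2\Gamma}-C\,\Gamma MD\sqrt n ,
$$
with constants independent of $c_2$. For small $c_2$ this is at least $\Delta=cn/(2M^6D^2\Gamma)$. Then $8n\Gamma/\Delta\le C\sqrt n$, and Lemma 6 gives $g_W\ge\sigma e^{3\gamma}/(3n^6)\ge e^\gamma$. ∎

Table 1 compares these results with the known bounds.

**Table 1.** Growth factor in the worst case, and with high probability on a Gaussian matrix with random layouts.

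| Method | Worst case upper bound | Gaussian matrix |
|---|---|---|
| GEPP | $2^{n-1}$ | $n^{1/2+o(1)}$ [16] |
| Parallel pivoting | $2^{n-1}$ | at least $\exp(c\sqrt n/\log^2n)$ |
| Pairwise eliminations in $D\le n^{1/3}$ stages | $2^{n-1}$ | at least the bound (2) |
| Block parallel LU_PRRP, as in Theorem 8 | $(1+\tau b)^{n/b}$ [7] | at least $\exp(cn^{1/4}/(M^6D^2))$ |

## 4 Factorizations that the analysis does not cover

The bound on the loss uses a fresh random layout at every step. If rows stay close to their former neighbours, they can remain correlated with the rows they meet next, and we have no control on the resulting loss. The instability of any particular deterministic layout, including that of [7], remains unproved.

Sequential pairwise pivoting has only one leaf of size two, so Theorem 1 says nothing about it. Block pairwise LU_PRRP is likewise outside Theorem 8. For $b=1$, a Gaussian input and $P$ tall leaves, our bound on the condition number is superpolynomial once $P/\log^6n\to\infty$. Our bound on the growth factor is superpolynomial only when $P/(n^{2/3}\log^2n)\to\infty$.

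Theorem 8 does not cover wide panels. It also uses the fact that winners are passed up unchanged, so it does not apply to the block parallel pivoting of [3], which passes up triangular factors. Finally, some perturbation is necessary in both theorems, since the identity matrix requires no elimination.

## 5 Conclusions

With random layouts, parallel pivoting has stretched exponential growth on Gaussian matrices and on very small perturbations of every matrix. Block parallel LU_PRRP with narrow panels, short leaves and shallow trees behaves in the same way, whichever local rule bounds its multipliers. In these cases a worst case bound as good as that of GEPP gives no protection on typical inputs.

The proof supports the explanation proposed in [15]. For $b=1$, the expected gain of a step is proportional to the number $P$ of leaves, each of which has its own pivot row. The bound on the expected loss is $C\Gamma\log^4n$ regardless of $P$. With one pivot row the loss can absorb the gain, and with many it cannot.

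Two questions remain. The first is whether the same growth occurs for the usual deterministic layouts. The second is the true order of $\log g_W$ for parallel pivoting with random layouts, which lies between $\sqrt n/\log^2n$ and $n$.

## Appendix A

We prove the bound $\sum_v\mathbb E\pi_v\le C\log^4n$ for the internal nodes in Section 2.4.

**The conditioning.** Call the set of rows in a leaf a *block*. After the leaves are treated, the current matrix depends only on the unordered collection of blocks. Given this collection, the blocks of each size are distributed uniformly over the leaves of that size.

While the internal nodes are being treated, call a node *pending* if it is a leaf or an untreated internal node, and all its proper ancestors have been treated. Let $v$ be the next node to be treated and let $p$ be its winner. We condition on

- the unordered collection of blocks;
- the winner of every pending node;
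- the location of every block whose winner ranks at or above $p$.

This determines the current matrix, the row $p$, and the *losing child* of $v$, which is the child that does not contain $p$.

Call a leaf *free* if its own winner ranks below $p$ and it lies under a pending node whose winner ranks at or above $p$. Exchanging the blocks of two free leaves of the same size preserves all the conditioned information. So a given block is equally likely to be in any free leaf of its size. All leaves of the losing child are free.

Fix one of the at most two leaf sizes. Let $f$ be the number of free leaves of this size, and let $t^*$ be the number of leaves of this size in the losing child. Then $\pi_v$ is at most the sum of $t^*/f$ over the sizes, with $0/0=0$. It suffices to bound $\sum_v\mathbb E[t^*/f]$ for one size.

**One node.** For a node $u$, let $n_u$ be the number of leaves below it, and let $t_u$ be the number of those that have the chosen size. For powers of two $s\ge2$ and $t\ge1$, let $\mathcal C$ be the set of nodes with $s\le n_u<2s$ and $t_u\ge t$. Every internal node $v$ with $t_v\ge1$ satisfies $v\in\mathcal C$ and $t_v<2t$ for exactly one pair $(s,t)$. Fix such a node. Let $d$ be the number of pending nodes of $\mathcal C$ when $v$ is treated, including $v$. This number depends only on the tree.

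Generate the ranks by independent exponential clocks of equal rate at the positions, a smaller clock meaning a higher rank. Scale them so that the minimum clock in each leaf has rate in $[1,2]$. Let $r$ be this rate for the chosen size. The minimum $x$ under $v$ is exponential with a rate $R$ that satisfies $R\le4s$ and $R-r\ge s/2$. It is independent of its location, and hence of $t^*$.

Under each of the other $d-1$ pending nodes $u\in\mathcal C$, fix $t$ leaves of the chosen size, and let $X_u\in[0,1]$ be the fraction of them that are free. Given $x$, the $X_u$ are independent of each other and of $t^*$, and
$$
\mathbb E[X_u\mid x]\ge e^{-rx}\phi,\qquad\phi=1-e^{-sx/2}.
$$
If $t^*\ge1$, then at least $\max(1,t_v-1)\ge t/2$ leaves of this size under $v$ are free. So $f\ge\frac t2(1+\sum X_u)$.

For independent variables in $[0,1]$ whose means add up to $\mu$, convexity gives
$$
\mathbb E\frac1{1+\sum X_u}=\int_0^1\mathbb E\,y^{\sum X_u}\,dy\le\int_0^1e^{-(1-y)\mu}\,dy\le\frac2{1+\mu}.
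$$
It follows that
$$
\mathbb E\frac{t^*}f\le\frac{4\,\mathbb Et^*}t\int_0^\infty\frac{R\,e^{-(R-r)x}}{1+(d-1)\phi}\,dx
\le\frac{32\,\mathbb Et^*}t\int_0^1\frac{d\phi}{1+(d-1)\phi}
\le\frac{32\,\mathbb Et^*}t\cdot\frac{1+\log n}d . \tag{11}
$$

**The sum over the nodes.** A node of $\mathcal C$ has at most one child in $\mathcal C$, so $\mathcal C$ is a union of disjoint descending paths. On each path, the nodes with $t_v<2t$ form a final segment.

If a node of this segment is not the last one, let $u$ be its child off the path. The winner comes from $u$ with probability at most $2n_u/s$, so $\mathbb Et^*\le t_u+4t\,n_u/s$. Along the segment $\sum t_u\le2t$ and $\sum n_u\le2s$, and the last node has $t^*\le2t$. The sum of $\mathbb Et^*$ over the segment is therefore at most $12t$.

The top of a path is the root, or has a parent with at least $2s$ leaves. So whenever a node of $\mathcal C$ is treated, every unfinished path has a pending node. On the path that finishes $j$th from the last, we thus have $d\ge j$ throughout. By (11), each pair $(s,t)$ contributes at most $384(1+\log n)^2$. There are $O(\log^2n)$ pairs, which proves the bound. ∎

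## Appendix B

We prove Lemma 7. Let $\Pi$ be the orthogonal projector onto the column space of the $\ell\times b$ matrix $\hat a_S$, and put $\zeta=\min(\|Z\|_{\max}^2,1)$. For $i\notin B$,
$$
\Pi_{ii}=Z_i(I+Z^TZ)^{-1}Z_i^T\le b\,\zeta .
$$
Since $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=b$,
$$
\sum_{i\ne j}\Pi_{ij}^2=\sum_i\Pi_{ii}(1-\Pi_{ii})\le2\sum_{i\notin B}\Pi_{ii}\le2b\ell\,\zeta. \tag{12}
$$
The left side does not depend on $B$. We bound its mean from below.

Order $S$ at random and write $S=S_0\cup\{i,j\}$. The matrix $\Sigma=\hat a_{S_0}^T\hat a_{S_0}$ is invertible, because $|S_0|\ge b$. For an index $k\notin S_0$ put
$$
\xi_k=\hat a_k\Sigma^{-1/2},\qquad\theta_k=\frac1{1+|\xi_k|^2},\qquad\eta_k=\sqrt{\theta_k}\,\xi_k ,
$$
and let $r=\langle\eta_i,\eta_j\rangle$. By the Woodbury formula, the block of $I-\Pi$ on $\{i,j\}$ is the inverse of the identity plus the Gram matrix of $\xi_i,\xi_j$. Hence
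$$
1-\Pi_{ii}=\frac{\theta_i}{1-r^2},\qquad\Pi_{ij}^2=\frac{\theta_i\theta_j\,r^2}{(1-r^2)^2}.
$$
Also $1-\theta_i$ is the diagonal entry at $i$ of the projector for $S_0\cup i$. By symmetry, $\mathbb E\Pi_{ii}=b/\ell$ and $\mathbb E(1-\theta_i)=b/(\ell-1)$. Subtracting gives
$$
\mathbb E\frac{\theta_i\,r^2}{1-r^2}=\frac b{\ell(\ell-1)}. \tag{13}
$$

Let $\mathbb E'$ denote the mean when, given $S_0$, the indices $i$ and $j$ are independent and uniform among the $N'=N-\ell+2$ remaining ones. If $i=j$, the formulas above describe a repeated row, so $\Pi_{ij}^2\le1$ still holds. Given $S_0$, define the tensors
$$
\alpha_k=\mathbb E'\big[\theta_i\,\eta_i^{\otimes2k}\big],\qquad\beta_k=\mathbb E'\big[\eta_i^{\otimes2k}\big].
$$
Expanding in powers of $r^2$, we find, still given $S_0$,
$$
\mathbb E'\frac{\theta_ir^2}{1-r^2}=\sum_{k\ge1}\langle\alpha_k,\beta_k\rangle,\qquad
\mathbb E'\Pi_{ij}^2=\sum_{k\ge1}k\,|\alpha_k|^2,\qquad
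\mathbb E'\log\frac1{1-r^2}=\sum_{k\ge1}\frac{|\beta_k|^2}k .
$$
The last sum is at most $5\Lambda$, since $1-r^2\ge\theta_i\ge(1+e^{4\Lambda})^{-1}$.

Apply the Cauchy–Schwarz inequality to the first sum, average over $S_0$, and use (13). Since $i\ne j$ with probability at least $\frac12$,
$$
\mathbb E'\Pi_{ij}^2\ge\frac1{5\Lambda}\Big(\frac b{2\ell^2}\Big)^2=\frac{b^2}{20\,\ell^4\Lambda}.
$$
The case $i=j$ contributes at most $1/N'\le1/(40\ell^4\Lambda)$. Hence $\mathbb E\Pi_{ij}^2\ge b^2/(40\ell^4\Lambda)$, and the left side of (12) has mean at least $b^2/(80\ell^2\Lambda)$. Therefore $\mathbb E\zeta\ge b/(160\,\ell^3\Lambda)$. ∎
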